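Claude

*Autonomous unpublished manuscript*

Short Communication

# ON A THRESHOLD-FREE EQUIVALENCE BETWEEN CONVEX MAXIMIZATION AND OPTIMIZATION OVER THE EFFICIENT SET OF GENERIC CONCAVE CRITERIA

## 1. INTRODUCTION

Let $X\subset R^n$ be nonempty, compact and convex, let $c=(c_1,\dots,c_p)^T$ be a vector of continuous concave criteria on $X$, and let $f$ be continuous on $X$. A point $x\in X$ is efficient if $y\in X$ and $c(y)\ge c(x)$ imply $c(y)=c(x)$. Writing $X_E$ for the set of these points, we study the problem

$$\max\{f(x):x\in X_E\}.\tag{1.1}$$

For a polytope $X$, linear criteria and convex $f$, Muu and Luc [10] proved that (1.1) is equivalent to maximizing the convex function $f-Nr$ over $X$ once $N$ exceeds a threshold $N^*$. Here $r$ is Benson's function [1]. They estimated $N^*$ by derivatives, and reduced the dimension, when $f$ is a function of the criteria. Related penalties appear in [3, 17], and extensions based on error bounds in [8]. For nonlinear data, recent work treats Hölder error bounds and penalties given by powers of a residual [2, 6, 18]. These penalties also require a sufficiently large parameter, and one that is exact for global solutions may fail for local ones [6]. Reductions to the space of criteria or weights are known as well [14, 15, 16]. They lead to quasiconvex, reverse convex or monotonic programs.

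We show that the threshold can be removed by a small change in the penalized function: $f$ is evaluated at the dominating point instead of the dominated one. For convex $f$ the results are as follows.

- If $f$ agrees at efficient points with equal criteria values, then for **every** $N>0$ Problem (1.1) is equivalent to a convex maximization in **$p$ variables**. If $c$ is one-to-one on $X_E$, the local solutions correspond too. The latter condition holds for almost every linear perturbation of $c$. No polyhedrality, smoothness, constraint qualification or error bound is needed (Propositions 2.1 and 2.2).
- For a polytope, every criteria matrix $C$ is covered after adding criteria that do not depend on $f$. These involve a constant determined by $C$ and the constraint matrix. The dimension is at most $\operatorname{rank}C+k$, where $k$ is the largest dimension of a set of efficient points with equal criteria values (Proposition 3.1).
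- The formulation has the right optimal value exactly when the value of (1.1) is lower semicontinuous at the given criteria. No formulation with lower semicontinuous value is exact on a strictly larger set of concave criteria (Proposition 3.4). The original penalty, by contrast, fails for some linear data on every $X$ that is not a polytope (Proposition 3.3).

## 2. CONVEX MAXIMIZATION AND CONVEX-CONCAVE FORMULATIONS IN THE OUTCOME SPACE

Write $e=(1,\dots,1)$, a row of length $p$, and put

$$G:=\{u\in R^p:u\le c(x)\text{ for some }x\in X\},\qquad D(u):=\{y\in X:c(y)\ge u\}.$$

The set $G$ is closed and convex, and $D(u)$ is nonempty, compact and convex for $u\in G$. Benson's function is $r(x)=\max\{e(c(y)-c(x)):y\in D(c(x))\}$, so

$$f(x)-Nr(x)=\min\{f(x)-Ne(c(y)-c(x)):y\in D(c(x))\}.$$

If $f(x)$ is replaced by $f(y)$ on the right, the result depends on $x$ only through $u=c(x)$. Accordingly we define

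$$\Phi_N(u):=\min\{f(y)-Ne(c(y)-u):y\in D(u)\},\qquad u\in G.\tag{2.1}$$

Fix a convex set $Y$ with $c(X)\subset Y\subset G$, for example the convex hull of $c(X)$, and consider

$$\max\{\Phi_N(u):u\in Y\}.\tag{2.2}$$

Value functions over $D(u)$ are familiar in outcome space methods (cf. [16]). It is also classical that an increasing function of the criteria can be maximized without the efficiency constraint (see [10, Section 3]). The point of (2.1) is that it produces a function of this kind, and a convex one, from an arbitrary convex $f$.

Denote by $v$ the supremum in (1.1) and by $X_E^*$ the possibly empty set of its global solutions. Let

$$w:=\sup_{x\in X_E}\ \min\{f(y):y\in X,\ c(y)=c(x)\}\le v.\tag{2.3}$$

We use two conditions, of which the second implies the first.

**(H1)** $f(x)=f(y)$ whenever $x,y\in X_E$ and $c(x)=c(y)$.

**(H2)** $c$ is one-to-one on $X_E$.

**Proposition 2.1.** *Let $N>0$ be such that $f-Nec$ is convex on $X$. (Every $N>0$ qualifies if $f$ is convex.) Then $\Phi_N$ is finite, lower semicontinuous and convex on $G$, and:*

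*(i) The optimal value of (2.2) is $w$, and all its local solutions lie in $c(X_E)$. For $u\in G$, each maximizer $x$ of $ec$ on $D(u)$ is efficient and satisfies $f(x)\ge\Phi_N(u)$.*

*(ii) Under (H1), $w=v$ and $X_E^*=\{x\in X:c(x)\text{ solves (2.2) globally}\}$.*

*(iii) Under (H2), $c$ maps the local solutions of (1.1) bijectively onto those of (2.2).*

*Proof.* With $q:=f-Nec$ we have

$$\Phi_N(u)=Neu+\min\{q(y):y\in D(u)\},$$

which is finite. Concavity of $c$ gives $tD(u)+(1-t)D(u')\subset D(tu+(1-t)u')$ for $0\le t\le1$. Hence $\Phi_N$ is convex. If $u^m\to u$ and $y^m\in D(u^m)$, every cluster point of $(y^m)$ lies in $D(u)$. Applied to minimizers in (2.1), this gives lower semicontinuity.

Since $D(u')\subset D(u)$ for $u'\ge u$,

$$\Phi_N(u')\ge\Phi_N(u)+Ne(u'-u)\qquad(u,u'\in G,\ u'\ge u).\tag{2.4}$$

For $x\in X_E$, all points of $D(c(x))$ have the criteria vector $c(x)$. Therefore

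$$\Phi_N(c(x))=\min\{f(y):y\in X,\ c(y)=c(x)\}\le f(x)\qquad(x\in X_E).\tag{2.5}$$

(i) Let $x$ maximize $ec$ on $D(u)$. If $y\in X$ and $c(y)\ge c(x)$, then $y\in D(u)$, so $ec(y)\le ec(x)$ and $c(y)=c(x)$. Thus $x\in X_E$, and (2.4), (2.5) give

$$f(x)\ge\Phi_N(c(x))\ge\Phi_N(u).$$

Consequently $\Phi_N$ has the same supremum on $Y$ as on $c(X_E)$. By (2.5) this supremum is $w$. If $u\in Y$ and $u\ne c(x)$, the segment $(u,c(x)]$ lies in $Y$, and $\Phi_N>\Phi_N(u)$ on it by (2.4). So $u$ is not a local solution.

(ii) By (H1) and (2.5), $\Phi_N(c(x))=f(x)$ on $X_E$. Hence $w=v$, and $c(x)$ solves (2.2) for each $x\in X_E^*$. Conversely, if $c(x)$ solves (2.2), then $c(x)\in c(X_E)$ by (i). So $x$ is efficient and $f(x)=v$.

(iii) Let $x\in X_E$. If $c(x)$ solves (2.2) locally, then $x$ solves (1.1) locally, because $c$ is continuous and $f=\Phi_N\circ c$ on $X_E$.

Now let $x$ solve (1.1) locally and let $u^m\to c(x)$ in $Y$. By (i) there are $x^m\in D(u^m)\cap X_E$ with $f(x^m)\ge\Phi_N(u^m)$. Their cluster points lie in $D(c(x))$, which equals $\{x\}$ by (H2). Thus $x^m\to x$, and for large $m$

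$$\Phi_N(u^m)\le f(x^m)\le f(x)=\Phi_N(c(x)).$$

So $c(x)$ solves (2.2) locally. Together with (i) and (H2), this gives the bijection. □

**Remark.** Condition (H1) holds whenever $f=\varphi\circ c$, the case treated in [10, Proposition 2.2]. Here no derivative of $\varphi$ enters. One value of $\Phi_N$ is obtained from one convex program with the same constraints as the program for $r$. It is a linear program when $X$ is a polytope and $c,f$ are linear. We do not claim that $\Phi_N$ is Lipschitz on $G$.

**Remark.** For $f-Nr$ it is coNP-hard to check whether a given $N$ is exact, even for a polytope and one linear criterion satisfying (H2). Given a graph with edge set $E$ and an integer $K\ge0$, take

$$X=\{(x,t):|x_j|\le t\le1\ \ \forall j\},\qquad c=-t,\qquad f=\tfrac14\sum_{ij\in E}(x_i-x_j)^2-Kt.$$

Then $X_E=\{0\}$ and $r=t$. If $\kappa$ is the size of a maximum cut, the maximum of $f-Nr$ for fixed $t$ is $\kappa t^2-(K+N)t$. So $N=1/2$ is exact if and only if $\kappa\le K$.

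To see how often (H2) holds we use the theorem of Ewald, Larman and Rogers [5]:

*For a compact convex set with nonempty interior in $R^d$, $d\ge2$, the unit vectors parallel to segments in its boundary form a set of $\sigma$-finite $(d-2)$-dimensional Hausdorff measure.*

In particular, this set is null on the sphere. Part (ii) below adapts to our setting Zalgaller's theorem on almost all projections of a convex body [19]. We include the derivation from [5].

**Proposition 2.2.** *(i) If $ec$ is strictly concave, then (H2) holds.*

*(ii) For arbitrary $X$ and $c$ as in Section 1, and for Lebesgue almost every $(p\times n)$-matrix $P$, the criteria $c_P(x):=c(x)+Px$ satisfy (H2) and have a compact efficient set. For these criteria, $\Phi_N$ is continuous on its domain for all $f,N$ as in Proposition 2.1.*

*Proof.* (i) Two distinct efficient points with equal criteria values would be dominated by their midpoint.

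(ii) Let $G_P,D_P$ correspond to $c_P$. A point $u\in G_P$ lies on the boundary $\partial G_P$ if and only if no $z\in X$ has $c_P(z)>u$ in every coordinate. Let $Z_j$ be the set of $P$ for which some $D_P(u)$ with $u\in\partial G_P$ contains points $x,y$ with $x_j\ne y_j$. We show that $Z_j$ is null.

In this definition $u$ may be replaced by the coordinatewise minimum of $c_P(x)$ and $c_P(y)$. The triples $(P,x,y)$ for which this minimum lies in $\partial G_P$ and $|x_j-y_j|\ge1/m$ form a closed set. As $X$ is compact, $Z_j$ is a countable union of closed sets and hence measurable.

We may assume that $x_j$ is not constant on $X$. Fix all columns of $P$ except the $j$th, which we call $a$. Let $P_0$ be obtained by setting $a=0$. The set

$$K:=\{(z,s)\in R^p\times R:\ z\le c_{P_0}(x),\ s=x_j\text{ for some }x\in X\}$$

is closed and convex, has interior points, and does not depend on $a$. Moreover, $u\in G_P$ if and only if $(u-sa,s)\in K$ for some $s$.

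Let $P\in Z_j$, with $u,x,y$ as in the definition. Then $(u-sa,s)\in K$ for all $s$ between $x_j$ and $y_j$. None of these points is interior to $K$, since otherwise $u+\delta e^T\in G_P$ for some $\delta>0$. So $\partial K$ contains a segment parallel to $(-a,1)$.

Apply [5] to the intersections of $K$ with balls of large integer radius about the origin. The map $a\mapsto(-a,1)/\|(-a,1)\|$ is a diffeomorphism onto an open hemisphere, so the possible vectors $a$ form a null set. By Fubini's theorem $Z_j$ is null.

Now take $P\notin Z_1\cup\dots\cup Z_n$. Then $D_P(u)$ is a single point for each $u\in\partial G_P$. Efficient points are mapped into $\partial G_P$, so (H2) holds. Conversely, $c_P(x)\in\partial G_P$ implies $D_P(c_P(x))=\{x\}$, so $x$ is efficient. The efficient set is therefore the compact set $c_P^{-1}(\partial G_P)$.

Finally, $\Phi_N$ is continuous in the interior of $G_P$ by convexity. If $u^m\to u\in\partial G_P$ within $G_P$, the minimizers in (2.1) converge to the only point of $D_P(u)$. Hence $\Phi_N(u^m)\to\Phi_N(u)$. □

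**Remark.** Taking $c=0$, we see that on any compact convex $X$ almost every criteria matrix satisfies (H2). The exceptional set does not depend on $f$.

Some nonconvex objectives are also covered. Suppose that $ec+\sigma\|x\|^2$ is concave and $f+\rho\|x\|^2$ is convex, where $\sigma,\rho>0$. Then all of Proposition 2.1 applies for $N\ge\rho/\sigma$.

We turn to the counterpart of the convex-concave program of [10], which uses Philip's simplex of weights [11]. For a row vector $\lambda\in R^p$ define the convex functions

$$g(\lambda):=\max_{y\in X}\lambda c(y),\qquad g_f(\lambda):=\max_{y\in X}\{\lambda c(y)-f(y)\},$$

and consider

$$\max\{\lambda c(x)-g_f(\lambda):x\in X,\ \lambda\ge Ne\}.\tag{2.6}$$

For linear criteria the objective is affine in $x$ and concave in $\lambda$. No simplex has to be determined.

**Proposition 2.1'.** *For $f,N$ as in Proposition 2.1, the supremum in (2.6) equals*

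$$w=\sup\{g(\lambda)-g_f(\lambda):\lambda\ge Ne\}.\tag{2.7}$$

*Under (H1) this number is $v$, and $x\in X_E^*$ for every global solution $(x,\lambda)$ of (2.6). If in addition $X$ is a polytope, $c$ is linear and $f$ is finite and convex on $R^n$, every point of $X_E^*$ arises in this way.*

*Proof.* For $u\in G$,

$$\Phi_N(u)=\min_{y\in X}\ \sup_{\lambda\ge Ne}\{f(y)-\lambda(c(y)-u)\}.$$

The expression in braces is continuous, convex in $y$ and affine in $\lambda$. Both sets are convex and $X$ is compact. By the minimax theorem [13] the two operations can be interchanged, which gives

$$\Phi_N(u)=\sup\{\lambda u-g_f(\lambda):\lambda\ge Ne\}.\tag{2.8}$$

Put $u=c(x)$ and take the supremum over $x\in X$. Proposition 2.1 then yields all assertions but the last.

In the last case, (2.1) minimizes a convex function that is finite on $R^n$, under consistent affine constraints. A Kuhn–Tucker vector therefore exists [12, Theorem 28.2]. So the supremum in (2.8) is attained, in particular at $u=c(x)$ with $x\in X_E^*$. □

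For one linear criterion and linear $f$, (2.7) is essentially the dual representation used by Elmachtoub and Grigas [4] for their prediction loss.

## 3. DIMENSION REDUCTION FOR POLYTOPES AND LIMITS OF THE EQUIVALENCE

**Definition 3.1.** Let $X$ be a polytope and $c(x)=Cx$. The *fibre dimension* $k$ is the largest dimension of the sets $\{y\in X:Cy=Cx\}$ with $x\in X_E$.

Thus (H2) means $k=0$. For $M>0$ and a $(k\times n)$-matrix $B$ with rows $B_j$, let $C'$ consist of the rows of $C$ together with

$$MeC+B_j,\qquad MeC-B_j\qquad(j=1,\dots,k).$$

When $k=0$ we have $C'=C$.

**Proposition 3.1.** *Let $X=\{x:Ax\le b\}$ be a nonempty polytope and $C$ any $(p\times n)$-matrix. There is $M>0$, depending only on $A$ and $C$, such that for almost every $B$ with rows of $\ell_1$-norm at most one:*

*(i) $C'$ has the same efficient set $X_E$ as $C$ and is one-to-one on it.*

*(ii) Form (2.2) with the criteria $C'$ and the polytope $Y=C'X$, which has dimension at most $\operatorname{rank}C+k$. For every continuous convex $f$ and every $N>0$, the map $x\mapsto C'x$ takes the global and the local solutions of (1.1) bijectively onto those of (2.2).*

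*If $A$ and $C$ are integral, one can take for $M$ the largest absolute value $\Delta$ of a minor of the matrix formed by the rows of $A$ and $C$.*

*Proof.* For a set $I$ of row indices of $A$ put $K_I:=\{d:A_Id\le0,\ Cd\ge0\}$. Whenever $K_I$ contains a vector with $eCd>0$, fix one such vector $d^I$. There are finitely many sets $I$, so we can choose $M$ with

$$\|d^I\|_\infty\le M\,eCd^I\quad\text{for all these }I.\tag{3.1}$$

For integral data, intersect $K_I$ with an orthant containing such a vector. The resulting cone is pointed, and $eC$ is positive on one of its extreme rays. By Cramer's rule this ray has an integral generator with entries bounded by $\Delta$ in absolute value. Taking it as $d^I$ gives $eCd^I\ge1$, so (3.1) holds with $M=\Delta$.

Let $x\in X\setminus X_E$, and let $I$ index the constraints active at $x$. If $y$ dominates $x$, then $y-x\in K_I$ and $eC(y-x)>0$. So $d^I$ is defined, and $x+td^I\in X$ for small $t>0$. Since $|B_jd^I|\le\|d^I\|_\infty$, (3.1) gives $C'd^I\ge0$. Also $C'd^I\ne0$. Thus $x$ is not efficient for $C'$.

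Next put $L_I:=\{d:A_Id=0,\ Cd=0\}$. Almost every $B$ is one-to-one on each of the finitely many $L_I$ of dimension at most $k$. Fix such a $B$.

Let $x\in X_E$, $y\in X$ and $C'y\ge C'x$. Efficiency gives $Cy=Cx$, and the added rows then give $By=Bx$. Let $I$ index the constraints active at the efficient point $z=(x+y)/2$. They are active at both $x$ and $y$, so $y-x\in L_I$. For all small $d\in L_I$ we have $z+d\in X$ and $C(z+d)=Cz$. Hence $\dim L_I\le k$, and so $y=x$. This proves (i).

Since $\operatorname{rank}C'\le\operatorname{rank}C+k$, part (ii) follows from Proposition 2.1. □

**Remark.** The bound $\operatorname{rank}C+k$ cannot be lowered in general by a linear map. Take $X=[-1,1]^{l+k}$, the criteria $x_1,\dots,x_l,-(x_1+\dots+x_l)$, and $f=\|x\|^2$. The rank is $l$, the fibre dimension is $k$, $X_E=X$, and $X_E^*$ is the vertex set.

Suppose $\operatorname{rank}T<l+k$. Choose $d\ne0$ with $Td=0$ and a vertex $x$ with $x_jd_j\le0$ for all $j$. For small $t>0$ the point $x+td$ lies in $X$, is not optimal, and has the same image as $x$. So no function of $Tx$ has $X_E^*$ as its set of maximizers on $X$.

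There is also a reduction in the opposite direction that preserves $p$.

**Proposition 3.2.** *Let $Y\subset R^p$ be nonempty, compact and convex, and let $\varphi:R^p\to R$ be convex and nondecreasing. There is a solvable problem (1.1) in $R^{p+1}$, with linear $f$ and $p$ linear criteria satisfying (H2), whose value is $\max_Y\varphi$. The first $p$ coordinates of each of its global solutions maximize $\varphi$ on $Y$.*

*Proof.* The subgradients $\xi$ of $\varphi$ at points of $Y$ form a bounded set, so $e\xi\le L$ for some $L>0$. Choose $0<\varepsilon<1/L$, put $\tau=\max_Y\varphi$, and let

$$X=\{(u,t):u\in Y,\ \varphi(u)\le t\le\tau\},\qquad c(u,t)=u-\varepsilon te^T,\qquad f(u,t)=t.$$

Lowering $t$ improves every criterion, so $t=\varphi(u)$ at efficient points.

Let $(u,t),(u',t')\in X$ satisfy $t=\varphi(u)$ and $c(u',t')\ge c(u,t)$. We claim that $t'\ge t$. Otherwise $\delta:=t-t'>0$ and $u'\ge u-\varepsilon\delta e^T$, which gives the contradiction

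$$t'\ge\varphi(u')\ge\varphi(u-\varepsilon\delta e^T)\ge t-\varepsilon\delta L>t'.$$

By the claim, efficient points with equal criteria values have the same $t$, and hence the same $u$. This is (H2). If $u^*$ maximizes $\varphi$ on $Y$, the claim also shows that an efficient point in $D(c(u^*,\tau))$ has $t=\tau$. So $v=\tau$ is attained, and every solution has $\varphi(u)=\tau$. □

We next show that the original penalty cannot be kept beyond polytopes. We use Klee's theorem [7]: *a compact convex subset of $R^n$, $n\ge2$, is a polytope if all its two-dimensional projections are polytopes.*

**Proposition 3.3.** *If the compact convex set $X$ is not a polytope, there are a single linear criterion and a linear $f$ such that, for every $N>0$, no maximizer of $f-Nr$ on $X$ is efficient.*

*Proof.* Necessarily $n\ge2$. Suppose the conclusion fails. For $c(x)=a^Tx$ we have $r(x)=\max_{y\in X}a^Ty-a^Tx$. Take $f(x)=d^Tx$. It follows that for all $a,d$ there are $N>0$ and a point of $X$ maximizing both $a^Tx$ and $(d+Na)^Tx$. This point maximizes $(a+td)^Tx$ for all $0\le t\le1/N$.

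Fix a two-dimensional subspace $\Pi$ and a unit vector $a\in\Pi$. Apply the preceding statement to the two unit vectors $d\in\Pi$ orthogonal to $a$. Every direction in $\Pi$ close to $a$ is then maximized at one of two points of $X$. By compactness of the unit circle, finitely many points of $X$ serve for all directions in $\Pi$.

The projection of $X$ onto $\Pi$ is therefore the convex hull of a finite set. By Klee's theorem $X$ is a polytope, a contradiction. □

For example, take the unit disc with $c=x_2$ and $f=x_1$. Then (H2) holds and Proposition 2.1 applies for every $N>0$, whereas

$$\max_X(f-Nr)=\sqrt{1+N^2}-N>0=v.$$

It remains to examine the instances with $w<v$. Fix $X$ and a continuous convex $f$. Let $\mathcal C$ be the space of all continuous concave criteria $X\to R^p$, with the uniform distance. If $f$ is linear, $\mathcal C$ may instead be the space of linear criteria. Regard $v$ and $w$ as functions on $\mathcal C$, and put

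$$c^s:=c-sfe^T\in\mathcal C\qquad(s\ge0).$$

This perturbation is Molodtsov's device for comparing pessimistic and optimistic bilevel problems (see [9]).

**Proposition 3.4.** *(i) $w(c)=v(c)$ if and only if $v$ is lower semicontinuous at $c$.*

*(ii) For each $c\in\mathcal C$, $w(c^s)=v(c^s)$ for all but countably many $s\ge0$.*

*(iii) Let $\omega:\mathcal C\to R$ be lower semicontinuous, with $\omega=v$ wherever $w=v$. Then $\omega\le w$. In particular, $\omega<v$ wherever $w<v$.*

*Proof.* For fixed $\lambda$, the numbers $g(\lambda)$ and $g_f(\lambda)$ depend continuously on $c$. By (2.7), $w$ is lower semicontinuous. We claim that

$$v(c^s)\le w(c)\qquad(s>0).\tag{3.2}$$

Let $x$ be efficient for $c^s$. Choose $z$ efficient for $c$ with $c(z)\ge c(x)$, and let $y$ minimize $f$ on $X$ subject to $c(y)=c(z)$. Then $f(y)\le w(c)$. If $f(y)<f(x)$, we would have $c^s(y)>c^s(x)$, which is impossible. So $f(x)\le w(c)$, proving (3.2).

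(i) If $w(c)=v(c)$ and $c'\to c$, then

$$\liminf v(c')\ge\liminf w(c')\ge w(c)=v(c).$$

Conversely, if $v$ is lower semicontinuous at $c$, letting $s\downarrow0$ in (3.2) gives $v(c)\le w(c)$.

(ii) For $s<t$, (3.2) applied to $c^s$ gives $v(c^t)\le w(c^s)$. The open intervals $(w(c^s),v(c^s))$ are thus pairwise disjoint, so at most countably many are nonempty.

(iii) Let $s\downarrow0$ outside the exceptional set of (ii). Then

$$\omega(c)\le\liminf\omega(c^s)=\liminf v(c^s)\le w(c).\qquad\square$$

Instances with $w<v$ do occur, for example $X=[0,1]$, $f(x)=x$, $c=0$. Proposition 3.1 handles such linear instances by a construction that does not depend continuously on $C$. For concave criteria, even a sequence of formulations with lower semicontinuous values cannot cover all instances.

**Proposition 3.5.** *Let $X=[0,1]$, $f(x)=x$, and let $\mathcal C$ consist of all continuous concave functions on $X$. For any lower semicontinuous functions $\omega_1,\omega_2,\ldots:\mathcal C\to R$ there is $c\in\mathcal C$ with $\omega_m(c)\ne v(c)$ for every $m$.*

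*Proof.* The space $\mathcal K=\{c\in\mathcal C:c\le0,\ c(0)=0\}$ is complete. Each $c\in\mathcal K$ vanishes exactly on $[0,v(c)]$. A limit of zeros of uniformly convergent functions is a zero of the limit function, so $v$ is upper semicontinuous on $\mathcal K$. The set

$$\Gamma:=\{(c,t)\in\mathcal K\times R:t=v(c)>0\}$$

is obtained from $\{0<t\le v(c)\}$ by deleting the closed sets $\{t+1/j\le v(c)\}$, $j=1,2,\dots$. It is therefore a nonempty $G_\delta$ subset of a complete metric space, and hence a Baire space.

The set $U_m=\{(c,t)\in\Gamma:\omega_m(c)>t\}$ is open in $\Gamma$. Suppose $(c,t)\in\Gamma$ and $\omega_m(c)=t$. For $0<t'<t$ and $\delta>0$ put

$$c'(x)=c(x)-\delta\max\{0,x-t'\}.$$

Then $(c',t')\in\Gamma$, and lower semicontinuity gives $\omega_m(c')>t'$ for all small $\delta$. As $t'$ can be arbitrarily close to $t$, the point $(c,t)$ lies on the boundary of $U_m$ in $\Gamma$.

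The boundary of an open set is nowhere dense. By Baire's theorem some $(c,t)\in\Gamma$ lies on none of these boundaries, and this $c$ has the required property. □

In particular, [10, Proposition 2.1] does not extend to all concave criteria with $f-N\psi(r)$ in place of $f-Nr$, whatever fixed continuous function $\psi$ is used. Indeed, for one criterion the optimal value of each such penalized problem is continuous in $c$.
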